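\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf An exact stability criterion and the worst-case order of the admissible Lipschitz constant for agents dynamics on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a leader-following model with a symmetric coupling matrix $B$, a scalar time-varying gain and a nonlinearity with Lipschitz constant $\LL$. For every time scale and every rd-continuous gain we give a necessary and sufficient condition for exponential stability, uniform over all such nonlinearities. If $B$ is positive definite with condition number $\kappa$ and the graininess is at most $\mu^*$, we construct a stabilizing gain whenever $\mu^*\LL\le c/\sqrt{\kappa\ln(2\kappa)}$, with $c$ an absolute constant. On uniform grids the earlier Gr\"onwall and matrix measure conditions require $\mu^*\LL=O(1/\kappa)$. For path graphs on such grids we prove that no gain improves on our order, logarithm included.
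\end{abstract}

\section{Introduction}
Our purpose is to decide when a group of agents on a time scale follows its leader exponentially, and how strong a nonlinearity the feedback can overcome. The coupling matrix $B$ is symmetric. The nonlinearity may couple the agents, and only its Lipschitz constant $\LL$ is known.

In 2018, Babenko et al.\ \cite{BDDN} derived sufficient conditions for consensus tracking on time scales from matrix-valued Lyapunov functions. In 2019, Schmeidel, Ostaszewska and Zdanowicz treated discrete time scales with a constant gain \cite{SOZ}. In \cite{OSZ} they used the Gr\"onwall inequality to allow right-dense points and a variable gain. Later, Russo and Wirth \cite{RW} developed matrix measures and contraction theory on time scales and applied them to pinning synchronization. Let $B$ be positive definite with condition number $\kappa$. On $h\mathbb N_0$, the main theorem of \cite{OSZ} requires $h\LL<1/\kappa$, and a matrix measure estimate covering the whole Lipschitz class requires $h\LL<2/(\kappa+1)$ (see Remark~\ref{R2}).

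Large variable steps have a separate history. Young \cite{Y} took them from the zeros of Chebyshev polynomials, Lebedev and Finogenov \cite{LF} found a stable ordering, and Yi, Chai and Zhang \cite{YCZ} used Chebyshev gains for linear consensus. Agarwal, Goel and Zhang \cite{AGZ} bounded the amplification of additive errors in the Lebedev--Finogenov ordering by $O(\kappa^{1.73})$. Recently, Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} studied the first variation of two-term Chebyshev methods under perturbations of the matrix. In our problem the perturbation is proportional to the state, is not multiplied by the gain, and has to be controlled to all orders.

We improve the main theorem of \cite{OSZ} in two ways.
\begin{itemize}
\item Theorem~\ref{T1} replaces its sufficient condition by an exact formula for the worst error over the Lipschitz class. No bound on the graininess and no condition on the sign or size of the gain is needed.
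\item For positive definite $B$ and graininess at most $\mu^*$, Theorem~\ref{T2} gives a gain which raises the admissible order of $\mu^*\LL$ from $\kappa^{-1}$ to $(\kappa\ln\kappa)^{-1/2}$. By Theorem~\ref{T3}, on uniform grids this order is optimal for matrices with sufficiently dense spectrum, such as those of path graphs. On such grids it is within a factor $O(\sqrt{\ln(2\kappa)})$ of optimal for every $B$ with $\kappa>1$.
\end{itemize}

For the calculus on time scales we refer to Bohner and Peterson \cite{BP}.

\section{Mathematical model}
Let $\T$ be a time scale with $\min\T=T_0$ and $\sup\T=\infty$, with forward jump $\sigma$ and graininess $\mu$. Let $x(t)\in\R^N$ be the state of the agents, $x_0(t)\in\R$ the continuous trajectory of the leader, and $\mathbf 1=(1,\dots,1)^{\top}$. As in \cite{OSZ}, the error $\eps=x-x_0\mathbf 1$ satisfies
\begin{equation}\label{eq}
\eps^\Delta(t)=F(t,x_0(t)\mathbf 1+\eps(t))-F(t,x_0(t)\mathbf 1)-\gamma(t)B\eps(t).
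\end{equation}
Here $B$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_N$, and a \emph{gain} is an rd-continuous function $\gamma\colon\T\to\R$. We use Euclidean and spectral norms. For $\LL>0$, let $\mathcal F_\LL$ be the class of functions $F\colon\T\times\R^N\to\R^N$ which are rd-continuous in $t$ and satisfy
\[
\|F(t,x)-F(t,y)\|\le\LL\|x-y\|.
\]
Equations are solved forward in time only. Thus the transition matrix $e_A(t,T)$, $t\ge T$, and variation of constants are available without regressivity \cite[Lemma 2.3]{RW}.

\begin{definition}
For $T\le t$ in $\T$, let $G(t,T)$ be the least number such that $\|\eps(t)\|\le G(t,T)\|\eps(T)\|$ for all $F\in\mathcal F_\LL$ and all solutions of \eqref{eq} starting at $T$. Equation \eqref{eq} is robustly exponentially stable if there are $M,\alpha>0$ such that $G(t,T)\le Me^{-\alpha(t-T)}$ for all $T\le t$.
\end{definition}

The Gr\"onwall inequality gives the rough estimate
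\begin{equation}\label{rough}
G(t,T)\le\exp\int_T^t\big(\LL+|\gamma(\tau)|\,\|B\|\big)\Delta\tau .
\end{equation}

\section{Main results}
In the proofs, $c$ and $C$ denote positive absolute constants which may change from line to line.

We begin with a given gain. Fix $T<t$. A \emph{weight} is a bounded, nonnegative, $\Delta$-measurable function $w$ on $[T,t)\cap\T$. Put
\[
Q_i(w;t,T)=\sup_u\Big\{y(t)^2+\int_T^t w\,(\LL^2y^2-u^2)\,\Delta\tau\Big\}\in[0,\infty],
\]
where $u$ runs over scalar rd-continuous functions, $y^\Delta=-\gamma\lambda_iy+u$ and $y(T)=1$.

Scalar time-dependent weights were used in sufficient conditions by Hinrichsen, Ilchmann and Pritchard \cite{HIP}. Here they lose nothing. The reason is positivity, as in the time-invariant result of Colombino and Smith \cite{CS}.

We need Fan's minimax theorem \cite{Fan} in the following form. Let $\Omega$ be a compact convex subset of a Hausdorff topological vector space, $\Xi$ a set, and $\Phi\colon\Omega\times\Xi\to\R$ continuous and affine in its first variable. Suppose that for any $\xi',\xi''\in\Xi$ and $\theta\in[0,1]$ there is $\xi\in\Xi$ with
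\begin{equation}\label{fan}
\Phi(\cdot,\xi)\ge\theta\Phi(\cdot,\xi')+(1-\theta)\Phi(\cdot,\xi'').
\end{equation}
Then $\min_\Omega\sup_\Xi\Phi=\sup_\Xi\min_\Omega\Phi$.

\begin{theorem}\label{T1}
For every time scale, every symmetric $B$, every gain and all $T<t$,
\[
G(t,T)^2=\inf_w\max_{1\le i\le N}Q_i(w;t,T).
\]
Hence \eqref{eq} is robustly exponentially stable if and only if there are $M,\alpha>0$ such that for any $T<t$ some weight satisfies $Q_i(w;t,T)\le Me^{-\alpha(t-T)}$ for $i=1,\dots,N$.
\end{theorem}
\begin{proof}
We work in an orthonormal eigenbasis of $B$. Suppose that $Q=\max_iQ_i(w;t,T)$ is finite. Let $\eps$ solve \eqref{eq} and put $u=\eps^\Delta+\gamma B\eps$. By homogeneity, and by continuity if $\eps_i(T)=0$,
\[
\eps_i(t)^2+\int_T^tw\,(\LL^2\eps_i^2-u_i^2)\,\Delta\tau\le Q\,\eps_i(T)^2 .
\]
Summing over $i$ and using $\|u\|\le\LL\|\eps\|$, we get $G(t,T)^2\le Q$.

Conversely, let $K>G(t,T)$. Let $\Xi$ be the set of pairs $\xi=(y,u)$ of $\R^N$-valued functions with $u$ rd-continuous and $y^\Delta=-\gamma By+u$ from time $T$ on. For such a pair and $\eta>0$ put
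\[
A_\eta=\frac{\LL\,uy^{\top}}{\|y\|\max\{\|u\|,\LL\|y\|\}+\eta},\qquad \rho=(\|u\|-\LL\|y\|)_+ .
\]
The matrix $A_\eta$ is rd-continuous and $\|A_\eta\|\le\LL$. Moreover, $\|u-A_\eta y\|\to\rho$ pointwise and boundedly as $\eta\to0$. Variation of constants in $y^\Delta=(A_\eta-\gamma B)y+(u-A_\eta y)$ gives, in the limit,
\[
\|y(t)\|\le G(t,T)\|y(T)\|+K_1\int_T^t\rho\,\Delta\tau,
\]
where $K_1$ is the right side of \eqref{rough}. Since $\rho^2\le(\|u\|^2-\LL^2\|y\|^2)_+$, the Cauchy--Schwarz inequality yields $K_2$, independent of $\xi$, such that
\begin{equation}\label{pen}
\|y(t)\|^2\le K^2\|y(T)\|^2+K_2\int_T^t(\|u\|^2-\LL^2\|y\|^2)_+\,\Delta\tau .
\end{equation}
The set $\Omega=\{w\in L^\infty:0\le w\le K_2\}$ is weak$^*$ compact. Define
\[
\Phi(w,\xi)=\|y(t)\|^2-K^2\|y(T)\|^2+\int_T^tw\,(\LL^2\|y\|^2-\|u\|^2)\,\Delta\tau .
\]
Inequality \eqref{pen} says that $\min_\Omega\Phi(\cdot,\xi)\le0$ for every $\xi$.

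We check \eqref{fan} one coordinate at a time. Since $\gamma$ is locally bounded, $1-\mu(\tau)\gamma(\tau)\lambda_i<0$ at only finitely many $\tau\in[T,t)$. Let $\chi_i=\pm1$ change sign between $\tau$ and $\sigma(\tau)$ exactly at these points. Then $\chi_i(b)\chi_i(a)e_{-\gamma\lambda_i}(b,a)\ge0$ for $T\le a\le b\le t$. Write $[a,b]_\theta=(\theta a^2+(1-\theta)b^2)^{1/2}$ and define $\xi$ by
\[
y_i(T)=\chi_i(T)[y_i'(T),y_i''(T)]_\theta,\qquad u_i(\tau)=\chi_i(\sigma(\tau))[u_i'(\tau),u_i''(\tau)]_\theta .
\]
Variation of constants and the triangle inequality for $[\cdot,\cdot]_\theta$ give $\chi_iy_i\ge[y_i',y_i'']_\theta$ on $[T,t]$. This proves \eqref{fan}.

By Fan's theorem, some $w\in\Omega$ satisfies $\Phi(w,\xi)\le0$ for all $\xi$. Taking $\xi$ supported in the $i$-th coordinate, we obtain $Q_i(w;t,T)\le K^2$.
\end{proof}

For small gains $G$ is elementary. The upper bound in the next remark is of the kind obtained in \cite{RW}.

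\begin{remark}\label{R1}
If $\lambda_1>0$, and $\gamma\ge0$ and $\mu\gamma(\lambda_1+\lambda_N)\le2$ on $[T,t)$, then $G(t,T)=e_{\LL-\gamma\lambda_1}(t,T)$.
\end{remark}
\begin{proof}
Here $|1-\mu\gamma\lambda_i|\le1-\mu\gamma\lambda_1$, so $\|e_{-\gamma B}\|=e_{-\gamma\lambda_1}$. For $b\in[T,t]$ we get
\[
\|\eps(b)\|\le e_{-\gamma\lambda_1}(b,T)\|\eps(T)\|+\LL\int_T^be_{-\gamma\lambda_1}(b,\sigma(\tau))\|\eps(\tau)\|\Delta\tau .
\]
The function $e_{\LL-\gamma\lambda_1}(\cdot,T)\|\eps(T)\|$ satisfies the corresponding equality, so it dominates $\|\eps\|$ by the Gr\"onwall inequality. It is attained for $F(t,x)=\LL x$ and an eigenvector of $\lambda_1$.
\end{proof}

\begin{remark}\label{R2}\rm
In \cite{OSZ} it is assumed that $\gamma\lambda_i>0$ and $\mu\le\mu^*$, and that $0<\delta\le\mu\gamma\lambda_i<1$ at right-scattered points. After changing the signs of $\gamma$ and $B$ if necessary, Remark~\ref{R1} applies. Take $\max\{1-\delta,e^{-\lambda_1}\}\le\mathcal M<1$, as in the examples of that paper. Then
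\[
1+\mu(\LL-\gamma\lambda_1)\le\mathcal M+\mu^*\LL,\qquad \LL-\gamma\lambda_1\le\LL\mathcal M^{-1}+\gamma\ln\mathcal M
\]
at right-scattered and right-dense points, respectively. So the expressions required to tend to zero in \cite[Theorem 1]{OSZ} dominate $G(t,T_0)$, which recovers that theorem.

On $h\mathbb N_0$ these assumptions force $h\LL<\delta<1/\kappa$, where $\kappa=\lambda_N/\lambda_1$. More generally, for every real $s$ one of the matrices $I-sB\pm h\LL I$ has spectral radius at least $\frac{\kappa-1}{\kappa+1}+h\LL$. Therefore neither a constant gain nor a product of one-step bounds over $\mathcal F_\LL$ in a fixed norm can go beyond $h\LL<2/(\kappa+1)$.
\end{remark}

We now construct gains which pass this barrier. A \emph{word} is a finite sequence $X=(s_1,\dots,s_n)$ of real \emph{letters}. We write $|X|=n$ and
\[
P_X(\lambda)=\prod_{k=1}^n(1-s_k\lambda).
\]
Prefixes and suffixes of $X$ include the empty word and $X$ itself. Put
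\[
\phi_1=\frac\pi2,\qquad\phi_{2k}=\frac{\phi_k}2,\qquad\phi_{2k+1}=\frac\pi2-\frac{\phi_k}2,\qquad a_k=\frac1{\sin^2\phi_k}\qquad(k\ge1).
\]
For $k,r\ge0$ let $Y(k,r)$ be the word of letters $a_j$ with $k2^r<j<(k+1)2^r$. This is a form of the Lebedev--Finogenov pairing, and the next lemma is a variant of the prefix and suffix estimates of \cite{LF,AGZ}. For $\lambda\in(0,1]$ set
\[
f_r=\min\{1,(4^r\lambda)^{-1}\},\qquad h_r=\max\{1,2\cdot4^r\lambda\}.
\]

\begin{lemma}\label{L1}
On $(0,1]$ we have $|P_{Y(0,r)}|\le f_r$. Every suffix $X$ of $Y(k,r)$ satisfies $|P_X|\le1$, and every prefix $X$ satisfies $|P_X|\le h_r^2$.
\end{lemma}
\begin{proof}
For odd $k$ we have $1\le a_k\le2$, and always $a_{2k}\le4a_k$. Hence $1\le a_k\le2\cdot4^v$ if $2^v$ is the largest power of two dividing $k$. Also $a_{2k}+a_{2k+1}=a_{2k}a_{2k+1}=4a_k$. With $\lambda=\sin^2\vartheta$, induction on $r$ gives
\begin{equation}\label{id}
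\prod_{k2^r\le j<(k+1)2^r}(1-a_j\lambda)=1-a_k\sin^2(2^r\vartheta)\qquad(k\ge1).
\end{equation}
Thus $P_{Y(0,r)}=\prod_{i<r}\cos^2(2^i\vartheta)=\sin^2(2^r\vartheta)/(4^r\lambda)$, which is the first claim.

Let $|X|=2^{r_1}+\dots+2^{r_q}$ with $r>r_1>\dots>r_q$. Cut a suffix, starting from the right, into pieces of lengths $2^{r_1},\dots,2^{r_q}$. Each piece gives a product \eqref{id} with odd $k$, of modulus at most $1$.

For a prefix put $j_i=k2^r+2^{r_1}+\dots+2^{r_i}$. The indices in $(k2^r,j_1)$ form a word $Y(\cdot,r_1)$ and contribute at most $1$. The index $j_q$ contributes at most $h_{r_q}$. By \eqref{id}, the indices in $[j_i,j_{i+1})$ contribute at most
\[
\max\big\{1,\ 2\cdot4^{r_i-r_{i+1}}\min\{1,4^{r_{i+1}}\lambda\}\big\}\le(h_{r_i}/h_{r_{i+1}})^2 .
\]
Indeed, the left side is at most $h_{r_i}$, which suffices if $h_{r_{i+1}}=1$. Otherwise $h_{r_i}/h_{r_{i+1}}=4^{r_i-r_{i+1}}\ge4$. The product of all these bounds is at most $h_{r_1}^2\le h_r^2$.
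\end{proof}

We need decay on both sides of each large letter, and we obtain it by inserting shorter words of the same kind. For $1\le r\le R$ put
\[
p(R,r)=\max\{0,\ r-20-\lfloor(R-r)/120\rfloor\}<r .
\]
Define words by induction on $R$ and then on $r\le R$: $W_R(k,0)=(0)$, $S_R=W_R(0,R)$, and
\begin{equation}\label{rec}
W_R(k,r)=S_p^{43}\ \ W_R(2k,r-1)\ \ (a_{(2k+1)2^{r-1}})\ \ W_R(2k+1,r-1)\ \ S_p^{43}.
\end{equation}
Here $p=p(R,r)$, juxtaposition is concatenation, and $S_p^{43}$ denotes $43$ copies of $S_p$. Thus $W_R(k,r)$ arises from $Y(k,r)$ by inserting zeros and copies of words $S_j$ with $j\le p$. Its letters lie in $[0,4^r/2]$. It begins and ends with $0$, and no two nonzero letters are adjacent.

\begin{lemma}\label{L2}
We have $2^r\le|W_R(k,r)|\le100\cdot2^r$. On $(0,1]$ we have $|P_{S_r}|\le f_r$, and every prefix or suffix $X$ of $W_R(k,r)$ satisfies
\begin{equation}\label{decay}
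|P_X(\lambda)|\le\frac{C\,2^{(R-r)/20}}{1+|X|^2\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
By induction on $R$, $|S_{p(R,i)}|\le1+100\cdot2^{i-20-\lfloor(R-i)/120\rfloor}$. Hence
\[
|W_R(k,r)|=2^r+\sum_{i=1}^r2^{r-i}\big(1+86|S_{p(R,i)}|\big)\le2^r\Big(88+\frac{8600\cdot240}{2^{20}}\Big)\le100\cdot2^r .
\]
The bound $|P_{S_r}|\le f_r\le1$ follows from Lemma~\ref{L1} by induction.

We prove \eqref{decay} for prefixes; the argument for suffixes is the same. The case $r=0$ is trivial. Let $r\ge1$ and $p=p(R,r)$, and fix $\lambda$. Let $M_j$ be the maximum of $|P_X(\lambda)|$ over all prefixes of $S_0,\dots,S_j$. There are three possibilities for a prefix $X$ of \eqref{rec}.
\begin{itemize}
\item[(i)] It lies in the first copy of $S_p$. Then $|P_X|\le M_p$.
\item[(ii)] It contains the first copy and lies in the first $43$. Then $|P_X|\le f_pM_p$.
\item[(iii)] It contains the first $43$ copies. Its other letters form a prefix of $Y(k,r)$, zeros, complete inserted words and at most one prefix of an inserted word. Then $|P_X|\le f_p^{43}h_r^2M_p$.
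\end{itemize}
First let $R=r$, so that $r-p\le20$, and put $z=4^p\lambda$. If $z\le4$, all letters $s$ of $S_0,\dots,S_p$ satisfy $0\le s\lambda\le2$. Then $M_p=1$, while $h_r^2\le4^{43}$. If $z>4$, then $f_p^{43}h_r^2\le(4/z)^{41}\le1$. By induction, $M_j\le4^{43}$ for all $j$.

For general $R$ we have $f_ph_r\le2\cdot4^{r-p}$. In cases (ii) and (iii) this gives
\[
|P_X|\le C\,64^{r-p}/h_r\le C\,2^{(R-r)/20}/h_r,
\]
and \eqref{decay} follows because $1+|X|^2\lambda\le Ch_r$. In case (i) we regard $X$ as a prefix of $S_p=W_p(0,p)$ and repeat, until (ii) or (iii) occurs or $S_0$ is reached.
\end{proof}

The next lemma is the main estimate. In matrix products, later factors stand to the left.

\begin{lemma}\label{L3}
There is an absolute constant $c_0>0$ with the following property. Let $B$ be symmetric with spectrum in $(0,1]$, let $R\ge1$, and let $S_R=(s_1,\dots,s_n)$. If the matrices $E_k$ satisfy $\|E_k\|\le\ell\le c_02^{-R}R^{-1/2}$, then
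\[
\Big\|\prod_{k=1}^n(I-s_kB+E_k)-P_{S_R}(B)\Big\|\le\frac14 .
\]
\end{lemma}
\begin{proof}
Formula \eqref{rec} turns $S_R$ into a tree. Its \emph{nodes} are occurrences of words $W_{R'}(k,r)$ with $R'\le R$, and we call $r$ the \emph{order} of the node. A node of positive order has $89$ \emph{parts}: $88$ children of smaller order and one central letter. Distinct nodes of equal order are disjoint.

Below, $P_X$ stands for $P_X(B)$. For a node $J$, let $D_J$ be the perturbed product over $J$ minus $P_J$. Put
\[
\Lambda_r=2^{(R-r)/20},\qquad H_r=(I+4^rB)^{1/2},\qquad z_r=\max_{J\text{ of order }r}\|H_rD_JH_r\|,
\]
and $\zeta_q=\max\{\ell,z_0,\dots,z_{q-1}\}$. We shall choose an absolute $\beta\le1/4$, take $c_0=\beta^2$, and prove by induction that
\begin{equation}\label{ind}
z_r\le\beta\,2^{-0.9(R-r)}\qquad(0\le r\le R).
\end{equation}
This suffices, since $\|D_{S_R}\|\le z_R$. Fix a node $J$ of order $r$ and assume \eqref{ind} for smaller orders. Then $\zeta_q\le\beta2^{-0.9(R-q)}\le1$ for $1\le q\le r$. Expand $D_J$ according to the nonempty set of positions at which a factor $E_k$ is chosen.

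\emph{Terms with one factor $E_k$.} They have the form $P_{X''}E_kP_{X'}$, where $X'$ is a prefix and $X''$ a suffix of $J$. Consider those with $d=|X'|\le|X''|$. Then $|X''|\ge(2^r-1)/2$, so $\|H_rP_{X''}\|\le C\Lambda_r$ by \eqref{decay}. For a unit vector $x$, the Cauchy--Schwarz inequality, the spectral theorem and \eqref{decay} give
\begin{align*}
\sum_{X'}\|P_{X'}H_rx\|&\le C\Lambda_r\Big(\sum_{d<|J|}\frac1{d+1}\Big)^{1/2}\sup_{0<\lambda\le1}\Big(\sum_{d<|J|}\frac{(d+1)(1+4^r\lambda)}{(1+d^2\lambda)^2}\Big)^{1/2}\\
&\le C\Lambda_r2^r\sqrt{r+1}.
\end{align*}
Here we used $\sum_{d<|J|}(d+1)(1+d^2\lambda)^{-2}\le C\min\{4^r,1/\lambda\}$. The terms with $|X'|>|X''|$ are treated by transposition. Altogether these terms contribute at most $C\Lambda_r^2\ell\,2^r\sqrt{r+1}$ to $\|H_rD_JH_r\|$.

\emph{Terms with several factors $E_k$.} Their positions lie in a smallest node $V\subseteq J$, of some order $q\ge1$, and meet at least two parts of $V$. The sum of the terms belonging to $V$ is $P_{X''}U_VP_{X'}$, where $J=X'VX''$. The matrix $U_V$ is obtained by writing the factor of each part of $V$ as its unperturbed value plus a difference, and keeping the products with at least two differences.

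To estimate $H_qU_VH_q$, write the factor $Z$ of each child of order $j$ as $H_j^{-1}(H_jZH_j)H_j^{-1}$. We have $\|H_j^{-1}\|\le1$ and the following bounds.
\begin{itemize}
\item For a difference, $\|H_jZH_j\|\le\zeta_q$.
\item For an unperturbed copy of $S_p$, $\|H_pZH_p\|\le2$. For each of the two unperturbed middle children, $\|H_{q-1}ZH_{q-1}\|\le C\Lambda_q$. Both follow from Lemma~\ref{L2}.
\item The central letter $a\le2\cdot4^{q-1}$ gives $\|H_{q-1}^{-1}(I-aB)H_{q-1}^{-1}\|\le2$. Its perturbation gives at most $\ell\le\zeta_q$.
\item The two ends give $\|H_qH_p^{-1}\|^2\le4^{q-p}\le C\Lambda_q$.
\end{itemize}
There are fewer than $2^{89}$ products, so $\|H_qU_VH_q\|\le C\Lambda_q^3\zeta_q^2$.

For a prefix or suffix $X$ of $J$, inequality \eqref{decay} implies
\[
\|H_rP_XH_q^{-1}\|\le C\Lambda_r\sup_{\lambda}\Big(\frac{1+4^r\lambda}{1+(4^q+|X|^2)\lambda}\Big)^{1/2}\le\frac{C\Lambda_r2^r}{2^q+|X|}.
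\]
At least one of $2^q+|X'|$ and $2^q+|X''|$ is larger than $c2^r$. Hence
\[
\|H_rP_{X''}U_VP_{X'}H_r\|\le C\Lambda_r^2\Lambda_q^3\zeta_q^2\Big(\frac{2^r}{2^q+|X'|}+\frac{2^r}{2^q+|X''|}\Big).
\]
The nodes of order $q$ in $J$ are disjoint and have length at least $2^q$. So the sum of the last bracket over these nodes is at most $C(r-q+1)2^{r-q}$.

Combining both kinds of terms and putting $i=r-q$, we obtain
\begin{align*}
z_r&\le C\Lambda_r^2\Big(\ell\,2^r\sqrt{r+1}+\sum_{q=1}^r(r-q+1)2^{r-q}\Lambda_q^3\zeta_q^2\Big)\\
&\le C\beta^22^{0.1(R-r)}\Big(2^{-(R-r)}+2^{-1.65(R-r)}\sum_{i\ge0}(i+1)2^{-0.65i}\Big)\\
&\le C_*\beta^22^{-0.9(R-r)},
\end{align*}
where $C_*$ does not depend on $\beta$. The choice $\beta=\min\{1/4,1/C_*\}$ proves \eqref{ind}, including the initial case $r=0$.
\end{proof}

We can now prove our principal stability result.

\begin{theorem}\label{T2}
There are absolute constants $c_1,c_2>0$ with the following property. Let $\T$ be any time scale with $\mu\le\mu^*$, where $\mu^*>0$. Let $B$ be symmetric positive definite and $\kappa=\lambda_N/\lambda_1$. There is a gain $\gamma\ge0$, depending only on $\T,\mu^*,\lambda_1,\lambda_N$, such that \eqref{eq} is robustly exponentially stable whenever
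\begin{equation}\label{main}
\mu^*\LL\le\frac{c_1}{\sqrt{\kappa\ln(2\kappa)}} .
\end{equation}
More precisely, with $M$ depending only on $\kappa$,
\[
G(t,T)\le M\exp\Big(-\frac{c_2(t-T)}{\mu^*\sqrt\kappa}\Big)\qquad(T\le t).
\]
\end{theorem}
\begin{proof}
Rescaling $B$ and $\gamma$, assume $\lambda_N=1$. Choose $R$ with $4\kappa\le4^R<16\kappa$ and write $S_R=(s_1,\dots,s_n)$. By Lemma~\ref{L2}, $n\le400\sqrt\kappa$ and $\|P_{S_R}(B)\|\le1/4$. If $c_1$ is small enough, \eqref{main} implies
\[
\ell:=e^{6\mu^*\LL}-1\le c_02^{-R}R^{-1/2},\qquad 2n\mu^*\LL\le1 .
\]
Put $t_0=T_0$ and $t_{j+1}=\min(\T\cap[t_j+\mu^*,\infty))$. The \emph{windows} $[t_j,t_{j+1})$ have lengths between $\mu^*$ and $2\mu^*$. Group them into \emph{cycles} of $n$ consecutive windows. We define $\gamma$ on each cycle so that the norm of the error is at least halved.

(i) Suppose that every window of the cycle contains a right-scattered point. Choose such a point $\tau_k$ in the $k$-th window. Put $\gamma(\tau_k)=s_k/\mu(\tau_k)$, and $\gamma=0$ elsewhere in the cycle. Whenever $s_k\ne0$, shrink the $k$-th window to $[\tau_k,\sigma(\tau_k))$ and add the two remaining pieces to the neighbouring windows, which carry zero letters.

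A window $[a,b)$ carrying a zero letter now has length at most $6\mu^*$, and $\gamma=0$ on it. The Gr\"onwall inequality gives $\|\eps(b)-\eps(a)\|\le\ell\|\eps(a)\|$. On the other windows we use \eqref{eq} directly. In both cases
\[
\|\eps(b)-(I-s_kB)\eps(a)\|\le\ell\|\eps(a)\| .
\]
Thus, along any solution, $\eps(b)=(I-s_kB+E_k)\eps(a)$ for some $E_k$ of rank at most one with $\|E_k\|\le\ell$. By Lemma~\ref{L3}, the norm of the error is multiplied over the cycle by at most $1/4+1/4$.

(ii) Otherwise some window is a real interval. On it take a continuous $\gamma\ge0$ which vanishes at the endpoints and has integral $2\kappa$. Put $\gamma=0$ elsewhere in the cycle. By Remark~\ref{R1}, the norm is multiplied by at most $\exp(2n\mu^*\LL-2)<1/2$.

The resulting gain is continuous except at a locally finite set of right-scattered points, and it has finite left limits. So it is rd-continuous. Its integral over a cycle is at most $n4^R+2\kappa$. By \eqref{rough}, $G$ is therefore bounded within a cycle in terms of $\kappa$ alone. Finally, $[T,t]$ contains at least $(t-T)/(2n\mu^*)-2$ complete cycles, and the estimate follows.
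\end{proof}

To show that \eqref{main} has the right order, we use the following condition on a positive definite $B$:
\begin{equation}\label{dense}
\text{each closed interval of length $\kappa^{-1/4}\lambda_N$ in $[0,\lambda_N]$ contains an eigenvalue.}
\end{equation}

\begin{lemma}\label{L4}
Assume \eqref{dense} and $\lambda_N=1$. Let $n\ge1$ and $8n^2\le\kappa^{1/4}$. If $P$ is a real polynomial of degree at most $n$ with $P(0)=1$, then $|P(\lambda_i)|\ge1/2$ for some eigenvalue $\lambda_i\ge1/(8n^2)$.
\end{lemma}
\begin{proof}
Let $M=\max_{[0,1]}|P|\ge1$. Markov's inequality gives $|P'|\le2n^2M$ on $[0,1]$. Hence $|P|\ge M/2$ on a subinterval of length $1/(4n^2)$. Its right half contains an eigenvalue.
\end{proof}

\begin{theorem}\label{T3}
There is an absolute constant $C_1$ with the following property. Let $\mu\ge\mu_*>0$ on $\T$, and let $B$ be symmetric positive definite with $\kappa>1$. Assume that either
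\begin{itemize}
\item[(a)] $\mu_*\LL\ge2/\sqrt\kappa$, or
\item[(b)] condition \eqref{dense} holds and $\mu_*\LL\ge C_1/\sqrt{\kappa\ln(2\kappa)}$.
\end{itemize}
Then for every gain there is $F\in\mathcal F_\LL$, linear in $x$, such that some solution of \eqref{eq} does not tend to zero.
\end{theorem}
\begin{proof}
Assume $\lambda_N=1$ and work in an orthonormal eigenbasis. Write $\T=\{t_0<t_1<\dots\}$ and $s_k=\mu(t_{k-1})\gamma(t_{k-1})$. Linear members of $\mathcal F_\LL$ realize all recursions
\[
\eps(t_k)=(I-s_kB+E_k)\eps(t_{k-1}),\qquad\|E_k\|\le\mu_*\LL .
\]
Changing the signs of the coordinates successively at $t_1,t_2,\dots$ preserves all norms. We may therefore replace $I-s_kB$ by $\operatorname{diag}(|1-s_k\lambda_i|)$. The matrices $E_k$ and the initial vector will have nonnegative entries.

(a) Put $\eta=\kappa^{-1/2}$. Let $E_k$ have the entry $\eta$ at the four positions in $\{1,N\}^2$ and zeros elsewhere, so that $\|E_k\|=2\eta$. The first and last coordinates evolve by
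\[
x'=(a+\eta)x+\eta y,\qquad y'=\eta x+(b+\eta)y,
\]
where $a=|1-s_k/\kappa|$ and $b=|1-s_k|$. Note that $a+\eta^2b\ge1-\eta^2\ge1-\eta$. If $x\ge0$, $y\ge\eta$ and $x+\eta y\ge1$, then $x'\ge0$, $y'\ge\eta(x+y)\ge\eta$, and
\[
x'+\eta y'\ge(a+\eta)x+\eta y+\eta^2b\ge\min\{x,1\}+\eta y\ge1 .
\]
So the solution starting from $x=y=1$ stays away from zero.

(b) Put $\ell=500/\sqrt{\kappa\ln(2\kappa)}$. It suffices to find suitable $E_k$ with $\|E_k\|\le\ell$ when $\kappa$ exceeds an absolute constant. The remaining $\kappa$ are covered by (a) after enlarging $C_1$.

Let $D=\lfloor\kappa^{1/100}\rfloor$. Add $D$ zero steps before the first one; a solution of the extended recursion restricts to a solution of the original one. Call an index $k$ \emph{large} if $s_k>\ell\kappa/2$. For large $\kappa$, Lemma~\ref{L4} applies to all $n\le16D$. The eigenvalues it supplies satisfy $\lambda_i\ge\kappa^{-1/4}$. Hence $i\ne1$ and
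\begin{equation}\label{large}
|1-s_k\lambda_i|\ge s_k\lambda_i/2\qquad\text{for every large }k.
\end{equation}

Every $E_k$ will have the entry $\ell/2$ at $(1,1)$ and at most one other nonzero entry, also equal to $\ell/2$. We call the latter an \emph{exit to $i$} if it is at $(i,1)$, and a \emph{return from $i$} if it is at $(1,i)$. Call a finite interval of indices \emph{good} if these entries can be chosen on it so that the $(1,1)$ entry of the product over the interval is at least $1$. This entry is a sum of nonnegative weights of paths through the coordinates.

It is enough to partition all indices into good intervals. Then the solution starting from the first basis vector has first coordinate at least $1$ infinitely often. A single index which is not large is good, because $|1-s_k/\kappa|+\ell/2\ge1$.

Split the large indices into maximal \emph{clusters} in which consecutive members differ by at most $2D$. The intervals spanned by different clusters remain disjoint when enlarged by $D$ on both sides. We cover each cluster by disjoint good intervals inside its enlarged interval.

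\emph{A cluster with one member $j$.} Put $s=s_j$ and consider $[j-D,j+D]$. Let $P_a^-$ and $P_a^+$ be the polynomials of the steps strictly between $j-a$ and $j$, and strictly between $j$ and $j+a$. For each $d=1,2,4,\dots$ with $2d\le D$, apply Lemma~\ref{L4} with $n=4d$ to
\[
P=\Big(\frac1d\sum_{d\le a<2d}P_a^-\Big)\Big(\frac1d\sum_{d\le b<2d}P_b^+\Big).
\]
We get $i=i(d)$ with $\lambda_i\ge1/(128d^2)$ and $|P(\lambda_i)|\ge1/2$. Place exits to $i$ at the indices $j-a$ and returns from $i$ at the indices $j+b$, for $d\le a,b<2d$. By \eqref{large}, the paths which use exactly one of these exits and one of these returns, and make no other change of coordinate, have total weight at least
\[
\frac{\ell^2}4\cdot\frac{s\lambda_i}2\sum_{a,b}|P_a^-(\lambda_i)P_b^+(\lambda_i)|\ge\frac{\ell^2}4\cdot\frac{s\lambda_i}2\cdot\frac{d^2}2\ge\frac{\ell^2s}{2048}.
\]
There are $\lfloor\log_2D\rfloor\ge\frac1{100}\ln(2\kappa)$ values of $d$, so together they give at least $s/\kappa$. The path staying in the first coordinate has weight at least $1-s/\kappa$. Hence the interval is good.

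\emph{A cluster with two, three or four members.} Let $j,j'$ be its first and last members and $s$ its largest step. From the polynomial of the steps in $[j,j']$ remove the factor of $s$ and that of one more large step. Apply Lemma~\ref{L4} with $n=16D$ to what remains. For the resulting $i$, place an exit at $j-1$ and a return at $j'+1$. By \eqref{large}, the path using them has weight at least $c\ell^2s\cdot\ell\kappa/D^4$. This is at least $4s/\kappa$ for large $\kappa$, since $\ell^3\kappa^2/D^4\to\infty$. The path staying in the first coordinate has weight at least $(1-s/\kappa)_+^4\ge1-4s/\kappa$. So $[j-1,j'+1]$ is good.

\emph{A cluster with at least five members, possibly infinite.} Divide it into consecutive groups of five to nine members. Let $j,j'$ be the ends of a group, so that $j'-j\le16D$. From the polynomial of the steps in $(j,j')$ remove the factors of three large steps, and apply Lemma~\ref{L4} with $n=16D$. An exit at $j$ and a return at $j'$ give a path of weight at least $c\ell^2(\ell\kappa/D^2)^3$. This tends to infinity with $\kappa$, so $[j,j']$ is good.

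The indices not yet covered are not large, and they complete the partition.
\end{proof}

Let $\LL^*(\T,B)$ be the supremum of those $\LL$ for which some gain makes \eqref{eq} robustly exponentially stable. Theorems~\ref{T2} and \ref{T3} give the following.

\begin{corollary}\label{C1}
Let $0<\mu_*\le\mu\le\mu^*$ on $\T$, and let $B$ be symmetric positive definite with $\kappa>1$. Then
\[
\frac{c_1}{\mu^*\sqrt{\kappa\ln(2\kappa)}}\le\LL^*(\T,B)\le\frac2{\mu_*\sqrt\kappa}.
\]
If \eqref{dense} holds, then also $\LL^*(\T,B)\le C_1/\big(\mu_*\sqrt{\kappa\ln(2\kappa)}\big)$.
\end{corollary}

\begin{example}\rm
Let $\T=h\mathbb N_0$, and let the agents form a path with the leader attached at one end. Then $B$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and neighbouring entries $-1$, and
\[
\lambda_i=4\sin^2\frac{(2i-1)\pi}{4N+2}.
\]
Here $\kappa\asymp N^2$ and the gaps between eigenvalues are $O(1/N)$, so \eqref{dense} holds for large $N$. By Corollary~\ref{C1},
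\[
\LL^*(h\mathbb N_0,B)\asymp\frac1{hN\sqrt{\ln N}} .
\]
The conditions discussed in Remark~\ref{R2} reach only the order $1/(hN^2)$.
\end{example}

We have not optimized the absolute constants, and the value of $c_1$ given by our proof is very small. The last example shows the advantage of large gains at a moderate $\kappa$.

\begin{example}\rm
Let $\T=\mathbb N_0$ and $B=\left(\begin{smallmatrix}51&-50\\-50&51\end{smallmatrix}\right)$, with eigenvalues $1$ and $101$. The conditions of Remark~\ref{R2} require $\LL<0.02$. Repeat the gains $\frac1{101},1,\frac1{101}$ periodically. The matrices $U=I-B/101$ and $V=I-B$ satisfy $UV=VU=0$, $\|U\|<1$ and $\|V\|=100$. Over one period the error is multiplied by
\[
(U+E_3)(V+E_2)(U+E_1)=E_3VE_1+(U+E_3)E_2(U+E_1),
\]
where $\|E_k\|\le\LL$. The norm of this matrix is at most $100\LL^2+\LL(1+\LL)^2$, which is less than $0.92$ for $\LL\le0.09$. Hence \eqref{eq} is robustly exponentially stable for all such $\LL$.
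\end{example}

\begin{thebibliography}{99}
\bibitem{AGZ} N. Agarwal, S. Goel, C. Zhang, Acceleration via fractal learning rate schedules, arXiv:2103.01338 (2021).
\bibitem{BDDN} S. Babenko, M. Defoort, M. Djemai, S. Nicaise, On the consensus tracking investigation for multi-agent systems on time scale via matrix-valued Lyapunov functions, Automatica 97 (2018).
\bibitem{BP} M. Bohner, A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, Boston, 2001.
\bibitem{CS} M. Colombino, R. S. Smith, A convex characterization of robust stability for positive and positively dominated linear systems, arXiv:1508.04983 (2015).
\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.
\bibitem{HIP} D. Hinrichsen, A. Ilchmann, A. J. Pritchard, Robustness of stability of time-varying linear systems, J. Differential Equations 82 (1989), 219--250.
\bibitem{LF} V. I. Lebedev, S. A. Finogenov, Ordering of the iterative parameters in the cyclical Chebyshev iterative method, USSR Comput. Math. Math. Phys. 11 (1971).
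\bibitem{OSZ} U. Ostaszewska, E. Schmeidel, M. Zdanowicz, Exponentially stable solution of mathematical model based on graph theory of agents dynamics on time scales, arXiv:1904.00218 (2019).
\bibitem{PT} D. Pasechnyuk-Vilensky, M. Tak\'a\v c, Chebyshev-exact acceleration under Hessian variation, I: Sine--Jacobi method, arXiv:2606.16671 (2026).
\bibitem{RW} G. Russo, F. Wirth, Matrix measures, stability and contraction theory for dynamical systems on time scales, arXiv:2007.08879 (2020).
\bibitem{SOZ} E. Schmeidel, U. Ostaszewska, M. Zdanowicz, Emergence of consensus of multi-agents systems on time scales, Miskolc Math. Notes 20 (2019), 1201--1214.
\bibitem{YCZ} J.-W. Yi, L. Chai, J. Zhang, Average consensus by graph filtering: new approach, explicit convergence rate and optimal design, arXiv:1808.01418 (2018).
\bibitem{Y} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953), 243--255.
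\end{thebibliography}

\end{document}
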